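Claude

*Autonomous unpublished manuscript*

90C29, 90C30

# A SHORT PROOF OF CONNECTEDNESS IN S-STRICTLY QUASICONCAVE VECTOR MAXIMISATION

In this paper, we give a short proof of the theorem of Dong, Gong, Wang and Coladas that the efficient solution set of a continuous S-strictly quasiconcave function on a compact convex set is closed in that set and connected. The proof is self-contained and uses no scalarisation. It applies to any objective space that is a real topological vector space ordered by a closed convex pointed cone, so their assumptions that the space is a vector lattice and that the cone has a nonempty interior can both be removed.

## 1. INTRODUCTION

Closedness and connectedness are two basic questions about the efficient solution set of a vector optimisation problem. For a continuous quasiconcave objective function on a compact convex set, the efficient solution set can be disconnected (see [**11**]). Connectedness has been obtained under stronger concavity assumptions, both in finite dimensions (see [**1**]) and in infinite dimensions (see [**5, 10**]).

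Benson and Sun [**2**] strengthened quasiconcavity by requiring the level sets to depend lower semicontinuously on the level, and used this condition to obtain closedness in finite dimensions. Dong, Gong, Wang and Coladas [**4**] extended the condition to topological vector spaces under the name of S-strict quasiconcavity. Their main result [**4**, Theorem 4.2] states that the efficient solution set of a continuous S-strictly quasiconcave function on a compact convex set is closed and connected, provided that the objective space is a topological vector lattice whose ordering cone has a nonempty interior.

Their proof of connectedness, the only one known to us, has two stages. First, a family of scalarising functions and a geometric analysis of the real-valued case show that the function is $C$-strictly quasiconcave [**4**, Lemmas 2.1–2.4, Lemma 3.1 and Theorem 3.2]. Then a connectedness theorem of Fu and Zhou [**5**] for such functions is quoted.

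In this paper, we replace both stages by one observation. If the efficient solution set splits into two disjoint closed parts, then the set of feasible points dominated by either part is both closed and open in the feasible set. Since the feasible set is connected, one part is empty. This proves the theorem for every closed convex pointed ordering cone (Theorem 3.2).

The preliminary steps are known, and we prove them for completeness. Lemma 2.1 collects two classical facts on compact ordered sets (see [**3, 9**]). Theorem 3.1 is the closedness argument of [**4**, Theorem 4.1], which extends [**2**, Theorem 3.3], written with neighbourhoods in place of nets. Arguments with open and closed sets are standard for the connectedness of images of semicontinuous set-valued maps (see [**7, 8**]). The property in Lemma 2.2 is also familiar from Esakia spaces, where it is used to study the set of maximal elements (see [**6**]). Our contribution is the direct connectedness argument in the proof of Theorem 3.2.

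## 2. DEFINITIONS AND LEMMAS

Throughout, $X$ and $Y$ are real topological vector spaces and $C\subset Y$ is a closed convex pointed cone. We write $y_1\leqslant y_2$ when $y_2-y_1\in C$. Since $\{0\}=C\cap(-C)$ is closed, $Y$ is Hausdorff.

Given a nonempty set $A\subset X$ and a function $f:A\to Y$, consider the problem

$$\text{(VOP)}\qquad \max\{f(x):x\in A\}.$$

A point $x\in A$ is an *efficient solution* if $z\in A$ and $f(z)\geqslant f(x)$ imply $f(z)=f(x)$. The set of efficient solutions is denoted by $E=E(A,f,C)$. Put

$$M(y)=\{x\in A:f(x)\geqslant y\},\qquad G=\{y\in Y:M(y)\neq\emptyset\}.$$

Subsets of $A$ are called open or closed with respect to the relative topology of $A$. A closed subset of a compact set $A$ is also closed in $X$ when $X$ is Hausdorff.

DEFINITION 2.1: (See [**2, 4**].)

(a) The map $M$ is *lower semicontinuous* on $G$ if $\{y\in G:M(y)\cap B\neq\emptyset\}$ is open in $G$ for every open subset $B$ of $A$.

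(b) For convex $A$, the function $f$ is *S-strictly quasiconcave* if $M(y)$ is convex for every $y\in G$ and $M$ is lower semicontinuous on $G$.

REMARK 2.1. In [**4**], lower semicontinuity is stated with nets: if $y_\alpha\to y$ in $G$ and $x\in M(y)$, then there are $x_\alpha\in M(y_\alpha)$ with $x_\alpha\to x$. This implies (a). Indeed, if $M(y)$ meets an open set $B$, take $x\in M(y)\cap B$. Then $x_\alpha\in M(y_\alpha)\cap B$ eventually, for every net $y_\alpha\to y$ in $G$. Hence our results cover the definition used in [**4**].

For $B\subset A$, define the set of points *dominated* by $B$ as

$$D(B)=\{x\in A: f(x)\leqslant f(b)\text{ for some }b\in B\}=\{x\in A:M(f(x))\cap B\neq\emptyset\}.$$

Clearly $D$ preserves unions and inclusions, and $B\subset D(B)$. By transitivity of the order, $D(D(B))=D(B)$.

LEMMA 2.1. *Let $A$ be compact and $f$ continuous. Then*

(i) *$D(B)$ is closed for every closed subset $B$ of $A$;*

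(ii) *$D(E)=A$.*

PROOF: (i) We have $D(B)=f^{-1}\big(f(B)-C\big)$. The set $f(B)-C$ is closed, being the sum of a compact set and a closed set.

(ii) Let $x\in A$ and consider the nonempty compact set $K=f(A)\cap\big(f(x)+C\big)$. If $T$ is a nonempty chain in $K$, the sets $K\cap(t+C)$, $t\in T$, are nonempty, closed in $K$ and nested. They therefore have a common point, which is an upper bound of $T$. By Zorn's lemma, $K$ has a maximal element $f(z)$, with $z\in A$. Any point of $f(A)$ above $f(z)$ lies in $K$ and so equals $f(z)$. Thus $z\in E$ and $f(x)\leqslant f(z)$. ∎

LEMMA 2.2. *Let $f$ be continuous and $M$ lower semicontinuous on $G$. Then $D(B)$ is open for every open subset $B$ of $A$.*

PROOF: The set $D(B)$ is the preimage, under the continuous map $f:A\to G$, of the open subset $\{y\in G:M(y)\cap B\neq\emptyset\}$ of $G$. ∎

## 3. CLOSEDNESS AND CONNECTEDNESS

THEOREM 3.1. *Let $f$ be continuous and $M$ lower semicontinuous on $G$. Then $E$ is closed in $A$.*

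PROOF: Let $x\in A\setminus E$, and choose $z\in A$ with $f(z)\geqslant f(x)$ and $f(z)\neq f(x)$. Take disjoint open sets $U\ni f(x)$ and $V\ni f(z)$ in $Y$. By Lemma 2.2,

$$f^{-1}(U)\cap D\big(f^{-1}(V)\big)$$

is an open neighbourhood of $x$. At each of its points, the value of $f$ lies in $U$ and is below a value of $f$ lying in $V$. Hence this neighbourhood misses $E$. ∎

THEOREM 3.2. *Let $A$ be a nonempty compact convex subset of a real topological vector space $X$, and let $Y$ be a real topological vector space ordered by a closed convex pointed cone $C$. If $f:A\to Y$ is continuous and S-strictly quasiconcave, then $E(A,f,C)$ is nonempty, closed in $A$ and connected.*

PROOF: The set $E$ is nonempty by Lemma 2.1 (ii) and closed by Theorem 3.1. Suppose that $E$ is the union of two disjoint nonempty closed sets $E_1$ and $E_2$, and put $D_i=D(E_i)$. By Lemma 2.1, $D_1$ and $D_2$ are closed and $D_1\cup D_2=A$.

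If $x\in E_1$, then $f$ is constant on $M(f(x))$, so $M(f(x))\subset E$. This set is convex, hence connected, and contains $x$. It therefore lies in $E_1$, which gives $x\notin D_2$. Thus $E_1\cap D_2=\emptyset$ and, by symmetry, $E_2\cap D_1=\emptyset$.

We now have

$$E_1\subset A\setminus D_2\subset D_1.$$

Applying $D$ gives $D_1\subset D(A\setminus D_2)\subset D(D_1)=D_1$, that is,

$$D_1=D(A\setminus D_2). \tag{1}$$

Since $A\setminus D_2$ is open, (1) and Lemma 2.2 show that $D_1$ is open. So $D_1$ is open and closed, contains $E_1$ and misses $E_2$. This is impossible, because the convex set $A$ is connected. ∎

Taking $Y$ to be a topological vector lattice with $\operatorname{int}C\neq\emptyset$, we recover [**4**, Theorem 4.2].

REMARK 3.1. Convexity was used only to ensure that $A$ and the sets $M(f(x))=f^{-1}(f(x))$, $x\in E$, are connected. The conclusion of Theorem 3.2 therefore holds for any nonempty compact connected space $A$, provided that $f$ is continuous, $M$ is lower semicontinuous on $G$, and these fibres are connected.

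The following example shows that lower semicontinuity cannot be dropped from Theorem 3.2, even when $E$ is known to be closed.

EXAMPLE 3.1. Let $A=[-1,1]$, $C=R^2_+$ and $f(x)=\big(\max\{x,0\},\max\{-x,0\}\big)$. Both components of $f$ are continuous and monotone, so every $M(y)$ is convex. However, $E=\{-1,1\}$. With $E_1=\{1\}$ and $E_2=\{-1\}$ we have $D_1=[0,1]$ and $D_2=[-1,0]$. Identity (1) still holds, but $D_1=D\big((0,1]\big)$ is not open.

## REFERENCES

[1] J. Benoist, 'Connectedness of the efficient set for strictly quasiconcave sets', *J. Optim. Theory Appl.* **96** (1998), 627–654.

[2] H.P. Benson and E.J. Sun, 'New closedness results for efficient sets in multiple objective mathematical programming', *J. Math. Anal. Appl.* **238** (1999), 277–296.

[3] J.M. Borwein, 'On the existence of Pareto efficient points', *Math. Oper. Res.* **8** (1983), 64–73.

[4] H.-B. Dong, X.-H. Gong, S.-Y. Wang and L. Coladas, 'S-strictly quasi-concave vector maximisation', *Bull. Austral. Math. Soc.* **67** (2003), 429–443.

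[5] W.T. Fu and K.P. Zhou, 'Connectedness of the efficient solution sets for a strictly path quasiconvex programming problem', *Nonlinear Anal.* **21** (1993), 903–910.

[6] G. Grilletti and D.E. Quadrellaro, 'Esakia duals of regular Heyting algebras', arXiv:2303.11246 (2023).

[7] J.-B. Hiriart-Urruty, 'Images of connected sets by semicontinuous multifunctions', *J. Math. Anal. Appl.* **111** (1985), 407–422.

[8] E. Michael, 'Topologies on spaces of subsets', *Trans. Amer. Math. Soc.* **71** (1951), 152–182.

[9] L. Nachbin, *Topology and order* (Van Nostrand, Princeton, 1965).

[10] W. Song, B.Y. Wu and J.M. Zhang, 'On connectedness of efficient solution sets for a star cone-quasiconvex vector optimization problem', *Acta Math. Appl. Sin. Engl. Ser.* **23** (2007), 91–98.

[11] A.R. Warburton, 'Quasiconcave vector maximization: connectedness of the sets of Pareto-optimal and weak Pareto-optimal alternatives', *J. Optim. Theory Appl.* **40** (1983), 537–557.
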